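\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xspace}
\usepackage{paralist}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{(end of Claim~\theclaim)~$\diamond$}}{\end{proof}}

\newcommand{\problem}[4]{
  \begin{center}
    \begin{minipage}{0.96\linewidth}
      \textsc{#1}\\[0.2ex]
      \textbf{Input:} #2\\[0.2ex]
      \textbf{#3:} #4
    \end{minipage}
  \end{center}}

\newcommand{\ppp}{\mathcal{P}}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\minBPSRI}{\textsc{Min-BP-SRI}\xspace}
\newcommand{\minBPSMI}{\textsc{Min-BP-SMI}\xspace}
\newcommand{\minimax}{\textsc{Minimax-BP-SRI}\xspace}
\newcommand{\GT}{\textsc{Grid Tiling}\xspace}
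\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\pp}{\ensuremath{\mathsf{P}}}
\newcommand{\fpt}{\ensuremath{\mathsf{FPT}}}
\newcommand{\wone}{\ensuremath{\mathsf{W}[1]}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\jj}{{\bar\jmath}}

\title{Approximability of Almost Stable Roommates in Sparse Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In \minBPSRI, we are given $n$ agents with strict and possibly incomplete preferences over each other, and we seek a matching with the fewest blocking pairs.
  The problem is known to resist both polynomial-time and \fpt-approximation, and the known approximation guarantee grows linearly with the longest preference list.

  We show that its approximability is governed by the degeneracy~$\alpha$ of the acceptability graph.
  We give a polynomial-time algorithm with factor $14\alpha\log(4n/\alpha)$.
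  Whenever $2\le\alpha\le n^{1-\gamma}$ for a constant $\gamma>0$, we prove that factor $\frac1{40}\alpha\log(n/\alpha)$ is \np-hard, and \wone-hard with respect to the number of blocking pairs.
  For planar instances, the guarantee thus drops from $O(n)$ to $O(\log n)$, and no computable unbounded factor can be saved unless $\fpt=\wone$.
  The same algorithm has factor $O(p^2)$ on instances of pathwidth~$p$, whereas a factor depending only on the treewidth is \wone-hard to achieve.
  Finally, every instance of degeneracy $\alpha\ge1$ has a matching in which each agent is in at most $2\alpha-1$ blocking pairs.
\end{abstract}

\section{Introduction}
Assigning students to double rooms, pairing the players of a tournament, and arranging pairwise kidney exchanges are all matching problems in which the agents do not come in two sides.
In each of them we would like to avoid blocking pairs, that is, pairs of agents who would both rather be together than keep what the matching gives them.

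This setting is known as \textsc{Stable Roommates}.
Gale and Shapley~\cite{GS} observe that some instances have no matching without blocking pairs, and Irving~\cite{Irving} recognizes these instances in linear time.
For them, Abraham et al.~\cite{ABM} propose to minimize the number of blocking pairs.
When the preference lists may be incomplete, the resulting problem is called \minBPSRI.

Most of what is known about \minBPSRI is negative.
With $n$ agents, it is \np-hard to approximate to factor $n^{1/2-\varepsilon}$~\cite{ABM}, and it is \wone-hard with respect to the number~$\beta$ of blocking pairs~\cite{CHSY}.
Chen, Roy, and Simola~\cite{CRS} show that allowing both approximation and fixed-parameter tractable (\fpt) running time does not help: no factor depending only on~$\beta$ can be achieved unless $\fpt=\wone$.
They close by pointing to the search for better parameters.

On the positive side, Bir\'o et al.~\cite{BMM} give a factor-$(2d-3)$ approximation for lists of length at most~$d$.
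However, a market can be sparse without having short lists.
If every agent nominates at most $r$ others, and one nomination suffices to make a pair acceptable, then the acceptability graph has degeneracy at most~$2r$, but a popular agent may have a list of length $n-1$.
Even for planar acceptability graphs, the guarantee $2d-3$ can be linear in~$n$.
In this work, we determine how much sparsity helps.

\subsection{Our Contributions}
Our main result is that the best polynomial-time approximation factor for \minBPSRI on instances of degeneracy~$\alpha$ is
\[
  \Theta\bigl(\alpha\log(n/\alpha)\bigr),
\]
provided that $\pp\neq\np$ and $2\le\alpha\le n^{1-\gamma}$ for a constant $\gamma>0$.
The hidden constants are absolute.
The algorithm (Theorem~\ref{thm:alg}) works for every $\alpha\geq 1$ and lists of any length.
The lower bound (Theorem~\ref{thm:gap}) also applies to algorithms that are \fpt\ with respect to~$\beta$, unless $\fpt=\wone$.
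The condition $\alpha\ge2$ is necessary, since a forest always has a stable matching.

For planar instances, and more generally for instances that exclude a fixed minor, we obtain factor $O(\log n)$.
Unless $\fpt=\wone$, this cannot be improved by any computable unbounded factor on planar instances (Corollary~\ref{cor:planar}).

We also find a parameter of the kind that Chen et al.~\cite{CRS} ask for.
\minBPSRI is \wone-hard with respect to the pathwidth~$p$ (Corollary~\ref{cor:pw}), yet our algorithm approximates it to factor $O(p^2)$, independently of~$n$.
Treewidth behaves differently: unless $\fpt=\wone$, no algorithm that is \fpt\ with respect to $\beta$ and the treewidth has a factor depending only on these two parameters (Corollary~\ref{cor:planar}).

Finally, we consider the largest number of blocking pairs that contain a single agent.
Here the logarithm disappears.
For $\alpha\geq 1$, we can always achieve at most $2\alpha-1$ blocking pairs per agent, which is nine for planar instances (Theorem~\ref{thm:minimax}).
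This gives a factor-$(2\alpha-1)$ approximation for that objective, while factor $\alpha/6$ is \np-hard for $6\le\alpha\le n^{1-\gamma}$ (Corollary~\ref{cor:minimax}).

\subsection{Related Work}
Abraham et al.~\cite{ABM} and Bir\'o et al.~\cite{BMM} bound the minimum number of blocking pairs through the stable partitions of Tan~\cite{Tan}.
They leave one agent of each odd party unmatched, and our algorithm starts from the same matching.
Bir\'o et al.\ also prove hardness of approximation to some constant factor for $d=3$.
Chen et al.~\cite{CRS} obtain their \fpt-inapproximability result both for \minBPSRI and for \minBPSMI, the marriage variant in which the matching must reach a prescribed size.
Sparsity separates these two problems, as Hamada et al.~\cite{HIM} show that \minBPSMI is \np-hard to approximate to factor $n^{1-\varepsilon}$ already for lists of length three.

Glitzner and Manlove~\cite{GM} introduce the per-agent objective.
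They show that it is \np-complete to decide whether one blocking pair per agent suffices, and they give approximation guarantees in terms of the list length.
Structural parameters of the acceptability graph have been studied for other stable matching problems, for example by Gupta et al.~\cite{GSZ} and Bredereck et al.~\cite{BHKN}.

Several of our tools have precedents.
We take the amplification of a constraint by parallel four-cycles from Chen et al.~\cite{CRS}.
Forcing an agent to be matched by appending a gadget to his list is a standard technique~\cite{ABM,CHSY}, and ternary nestings of preference cycles appear, with complete lists, in~\cite{GM}.
Our contribution on this point is a forcing gadget of prescribed degeneracy whose cost is logarithmic in its size.
On the algorithmic side, Brodal and Fagerberg~\cite{BF} use sparsity to find reorientation paths of logarithmic length, and Solomon~\cite{Solomon} sparsifies maximum matching instances by keeping few edges per vertex.
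Our algorithms carry these two ideas over to matching under preferences.

\section{Preliminaries}
We write $[t]$ for $\{1,\dots,t\}$. Logarithms without a subscript have base two.

\paragraph{Preference profiles and stable matchings.}
An \emph{instance}~$\ppp$ consists of a simple graph $G=(V,E)$ on $n$ agents, called the \emph{acceptability graph}, and for each agent~$v$ a strict order~$\succ_v$ on his neighbors, called his \emph{list}.
We write $x\succeq_v y$ if $x\succ_v y$ or $x=y$.
For a matching $M\subseteq E$, let $M(v)$ be the partner of~$v$, where $M(v)=v$ if $v$ is unmatched.
Every agent ranks himself below all his neighbors.
A pair $\{u,v\}\in E$ \emph{blocks}~$M$ if $v\succ_u M(u)$ and $u\succ_v M(v)$.
A matching without blocking pairs is \emph{stable}.

An instance is \emph{$\alpha$-degenerate} if its agents can be ordered so that each has at most $\alpha$ earlier neighbors.
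The least such~$\alpha$ is the \emph{degeneracy}, and a corresponding order can be computed in linear time.
Given the order, the earlier neighbors of an agent are his \emph{seniors} and the later ones are his \emph{juniors}.
Planarity, treewidth, and pathwidth also refer to~$G$.
The degeneracy is at most the treewidth, which is at most the pathwidth.
It is at most five for planar graphs and bounded for graphs that exclude a fixed minor.

\paragraph{Problem definitions.}
We study two objectives.

\problem{Min-BP-SRI}{An instance~$\ppp$.}{Task}{Find a matching with as few blocking pairs as possible.}

\problem{Minimax-BP-SRI}{An instance~$\ppp$.}{Task}{Find a matching that minimizes the largest number of blocking pairs containing one agent.}

We denote the optimal value of the first problem by $\OPT(\ppp)$, or simply $\OPT$.

\paragraph{Fixed-parameter approximability.}
A \emph{factor-$\rho$ approximation} returns a solution of cost at most $\rho$ times the optimum.
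It is \fpt\ with respect to a parameter~$\kappa$ if it runs in time $f(\kappa)\cdot n^{O(1)}$ for a computable~$f$; see~\cite{Cygan} for background.

Our reductions start from two problems.
First, given a graph~$H$ and a number~$k$, it is \np-hard~\cite{ALMSS} and \wone-hard with respect to~$k$~\cite{Lin} to distinguish whether $H$ has a clique of size~$k$ or all cliques of~$H$ have size less than~$k/2$.
Second, the following problem is \wone-hard with respect to~$k$~\cite[Section~14.4]{Cygan}.

\problem{Grid Tiling}{Numbers $k,\hat n$ and, for each cell $(i,j)\in[k]^2$, a nonempty set $S_{i,j}\subseteq[\hat n]^2$ of \emph{options}.}{Question}{Can we choose one option per cell so that the choices of adjacent cells in a row agree in the first coordinate, and those of adjacent cells in a column agree in the second?}

\section{Inapproximability of \minBPSRI in Sparse Instances}
In this section, we prove the lower bounds.
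All reductions are built from three gadgets.
A \emph{trap} penalizes an agent who finds no partner outside of it, a \emph{link} penalizes two agents who both have poor partners, and a \emph{selector} chooses one of several options.
The gadgets depend on two positive integers $a$ and~$h$, and the penalty is
\[
  L\coloneqq h\cdot\lceil (a+1)/2\rceil .
\]

\paragraph{Traps.}
Let $R$ be a nonempty set of at most $a$ agents.
Attaching a trap of depth zero to~$R$ does nothing.
To attach a trap of depth $h\ge1$, we proceed as follows.
\begin{compactenum}[(1)]
  \item Create two sets $R_1,R_2$ of $a$ \emph{new} agents each, and place $R\cup R_1\cup R_2$ on a circle.
  \item Make every pair on the circle that contains a new agent acceptable. We call these the \emph{top pairs}.
  Each agent on the circle appends the neighbors he has just gained to the end of his list, in clockwise order starting from his own position.
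  \item Attach a trap of depth $h-1$ to each of $R$, $R_1$, and $R_2$.
\end{compactenum}
In total, this creates $a(3^h-1)$ agents.
If we order them by creation, then each has at most $3a-1$ earlier neighbors.
For $a=1$, every block of the trap is a triangle.

\begin{lemma}\label{lem:trap}
  Attach a trap of depth $h\ge1$ to a single agent~$r$.
  \begin{compactenum}[(i)]
    \item The created agents can be perfectly matched among themselves so that no pair of the trap blocks whenever $r$ has a partner outside the trap.
    \item In every matching in which $r$ has no partner outside the trap, at least $L$ pairs of the trap block, and some agent is in at least $(a+1)/2$ of them.
  \end{compactenum}
\end{lemma}

\begin{proof}
  (i) On each circle, number the new agents clockwise modulo~$2a$ and match $i$ with $i+a$.
  Every other agent on this circle has a partner who was already in his list, so he is in no blocking top pair of this circle.
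  A new agent~$i$ prefers a new agent~$j$ to his partner only if $(j-i)\bmod 2a<a$, and this cannot hold in both directions.

  (ii) Consider, more generally, a trap of depth~$h$ attached to a set~$R$.
  Call an agent of~$R$ \emph{exposed} if he is not matched to anyone who was in his list before the trap was attached.
  We show by induction on~$h$ that if the set~$X$ of exposed agents has odd size, then at least $h\lceil(a+1)/2\rceil$ pairs of the trap block.
  This is trivial for $h=0$, so let $h\geq1$.

  Let $Y$ consist of the agents of $X\cup R_1\cup R_2$ who are not matched through a top pair.
  Every matched top pair lies within $X\cup R_1\cup R_2$, so $|Y|$ is odd.
  The sets $Y\cap R$, $Y\cap R_1$, and $Y\cap R_2$ are exactly the sets of exposed agents of the three traps of depth $h-1$.
  One of them has odd size, and its trap contributes $(h-1)\lceil(a+1)/2\rceil$ blocking pairs.

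  It remains to show that any $z\in Y$ is in at least $(a+1)/2$ blocking top pairs.
  If $z$ is new, let $Z\coloneqq(X\cup R_1\cup R_2)\setminus\{z\}$, so that $|Z|\ge2a\geq a+1$.
  If $z\in X$, let $Z$ be the set of new agents who are not matched into~$X$, so that $|Z|\ge2a-(a-1)=a+1$.
  In both cases, every agent of~$Z$ forms a top pair with~$z$, and either lies in~$Y$ or is matched within~$Z$ through a top pair.
  An agent of~$Y$ prefers all his top pairs to his current state.
  Hence, $z$ blocks with every agent of $Z\cap Y$.
  For a matched top pair $\{u,v\}\subseteq Z$, agent~$z$ lies on the clockwise arc from $u$ to~$v$ or on the one from $v$ to~$u$, so $z$ blocks with $u$ or with~$v$.
  Thus, $z$ blocks with at least half of~$Z$.
\end{proof}

\paragraph{Links.}
A link joins two agents $u$ and~$u'$, its \emph{ends}, and occupies one position in each of their lists.
We implement it by $L$ disjoint copies of the following four agents, as in~\cite{CRS}:
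\[
  c_1\colon c_2\succ u\succ c_4,\qquad
  c_2\colon c_3\succ u'\succ c_1,\qquad
  c_3\colon c_4\succ c_2,\qquad
  c_4\colon c_1\succ c_3 .
\]
At the position of the link, $u$ lists all copies of~$c_1$ and $u'$ lists all copies of~$c_2$, in any order.
Given a matching, an end is \emph{above} the link if he prefers his partner to all these copies, and \emph{below} the link if he prefers all of them to his current state.

Each reduction specifies a \emph{skeleton}, which is an instance together with links.
Implementing the links yields the \emph{core}.
We then \emph{guard} some core agents by attaching to each of them a separate trap of depth~$h$.
Given a matching of the final instance, a core agent is \emph{stranded} if he has no partner in the core.

\begin{lemma}\label{lem:link}
  The final instance has the following properties.
  \begin{compactenum}[(i)]
    \item If the skeleton without its links is $2$-degenerate, then the final instance is $(3a-1)$-degenerate.
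    \item Let $M$ be a perfect matching of the skeleton without its links such that every link has an end above it. Then $M$ extends to the final instance without additional blocking pairs.
    \item If both ends of a link are below it, then at least $L$ blocking pairs consist of an end and an agent of this link.
    \item If no agent of a link is stranded and one end is not matched into the link, then neither is the other.
  \end{compactenum}
\end{lemma}

\begin{proof}
  (i) List the skeleton agents first, then each four-cycle in the order $c_1,c_2,c_3,c_4$, and then the agents of the traps in order of creation.

  (ii) If $u$ is above the link, match $\{c_2,c_3\}$ and $\{c_4,c_1\}$ in each copy.
  Then $c_2$ and $c_4$ have their first choices, and $\{u,c_1\}$ does not block.
  Otherwise, $u'$ is above the link, and we match $\{c_1,c_2\}$ and $\{c_3,c_4\}$.
  Then $c_1$ and $c_3$ have their first choices, and $\{u',c_2\}$ does not block.
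  No core agent is stranded, so Lemma~\ref{lem:trap}(i) takes care of the traps.

  (iii) In each copy, $\{u,c_1\}$ blocks unless $c_1$ is matched to~$c_2$, in which case $\{u',c_2\}$ blocks.

  (iv) Otherwise, three agents of some copy would have to be perfectly matched among themselves.
\end{proof}

\paragraph{Selectors.}
A selector for options $1,\dots,\ell$ has agents $s$, $x_1,\dots,x_\ell$, and $y_1,\dots,y_{\ell-1}$.
Only the agents~$x_j$ are ends of links.
Omitting $y_0$ and~$y_\ell$, the lists are
\[
  s\colon x_1\succ\dots\succ x_\ell,\qquad
  x_j\colon y_{j-1}\succ y_j\succ(\text{links of }x_j)\succ s,\qquad
  y_j\colon x_j\succ x_{j+1}.
\]
Without its links, a selector is $2$-degenerate and has a plane drawing with $x_1,\dots,x_\ell$ on the outer face.
We say that it \emph{selects}~$v$ if the matching contains $\{s,x_v\}$, the pairs $\{x_j,y_j\}$ for $j<v$, and the pairs $\{y_{j-1},x_j\}$ for $j>v$.

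\begin{lemma}\label{lem:sel}
  A selector without stranded agents selects some option.
  If it selects~$v$, then $x_v$ is below all his links, every other~$x_j$ is above all his links, and at most one pair inside the selector blocks.
\end{lemma}

\begin{proof}
  The only core neighbors of the $\ell$ agents $s,y_1,\dots,y_{\ell-1}$ are $x_1,\dots,x_\ell$.
  Hence, the selector is perfectly matched within itself, and the partner~$x_v$ of~$s$ determines the remaining pairs.
  The statement on links follows from the lists.
  The agents $y_j$ with $j<v$ and $x_j$ with $j>v$ have their first choices, and every~$x_j$ ranks $s$ last in the core.
  So only $\{x_v,y_v\}$ can block.
\end{proof}

We can now prove the lower bound of our main result.

\begin{theorem}\label{thm:gap}
  Let $\gamma>0$ be a constant, and let $\alpha=\alpha(n)$ be an integer function, computable in time $n^{O(1)}$, with $2\le\alpha\le n^{1-\gamma}$ for all large~$n$.
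  Given an $\alpha$-degenerate instance~$\ppp$ with $n$ agents and a number~$\beta$, it is \np-hard, and \wone-hard with respect to~$\beta$, to tell the following cases apart:
  \begin{compactenum}[(i)]
    \item $\OPT(\ppp)\le\beta$.
    \item $\OPT(\ppp)>\frac{1}{40}\,\alpha\log(n/\alpha)\cdot\beta$.
  \end{compactenum}
\end{theorem}

\begin{proof}
  Let $(H,k)$ be an instance of the clique gap problem with $k\le|V(H)|$, and set $\beta\coloneqq k$.

  \paragraph{Agents.}
  The skeleton consists of $k$ selectors, each with option set~$V(H)$.
  For every two selectors, we link $x_v$ in the first to $x_w$ in the second whenever $v$ and~$w$ are equal or nonadjacent in~$H$.
  Let $\sigma$ be the maximum of the number of skeleton agents, the number of links, and a sufficiently large constant.
  Define
  \[
    n\coloneqq(9\sigma)^{\lceil2/\gamma\rceil},\qquad
    a\coloneqq\Bigl\lfloor\frac{\alpha+1}{3}\Bigr\rfloor,\qquad
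    h\coloneqq\Bigl\lfloor\log_3\frac{n}{3\sigma\alpha}\Bigr\rfloor .
  \]
  Since $n/\alpha\ge n^\gamma\ge(9\sigma)^2$, we have $h\ge\log_3(n/\alpha)-\log_3(9\sigma)\ge\frac12\log_3(n/\alpha)\ge2$.
  Together with $a+1>\alpha/3$, this gives $L>\frac{1}{12}\alpha\log_3(n/\alpha)$.

  We guard the skeleton agents, but not the agents inside the links.
  As $L\le ah$, the number of agents is at most $\sigma a3^h+4\sigma ah\le3\sigma a3^h\le n$.
  We add isolated agents until there are exactly~$n$.
  The construction takes polynomial time, and the result is $\alpha$-degenerate by Lemma~\ref{lem:link}(i).

  \begin{claim}\label{cl:yes}
    If $H$ has a clique of size~$k$, then some matching has at most $k$ blocking pairs, and these are pairwise disjoint.
  \end{claim}
  \begin{claimproof}
    Let the selectors select the $k$ different vertices of the clique.
    No link joins two selected options, so every link has an end above it.
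    Now apply Lemmas~\ref{lem:link}(ii) and~\ref{lem:sel}.
  \end{claimproof}

  \begin{claim}\label{cl:no}
    If all cliques of~$H$ have size less than $k/2$, then every matching has more than $kL/2$ blocking pairs, and some agent is in more than $\alpha/6$ of them.
  \end{claim}
  \begin{claimproof}
    Suppose that $b$ selectors contain a stranded agent.
    Each of the others selects a vertex.
    Let $c$ be the number of pairs of these other selectors whose vertices are equal or nonadjacent.
    Discarding one selector from each such pair leaves a clique of size at least $k-b-c$, so $b+c>k/2$.

    By Lemmas~\ref{lem:trap}(ii) and~\ref{lem:link}(iii), there are $b$ traps and $c$ links with at least $L$ blocking pairs each, and all these pairs are distinct.
    Such a trap has an agent in at least $(a+1)/2$ blocking pairs, and such a link has an end in at least $L/2\ge(a+1)/2$ blocking pairs.
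    Finally, $(a+1)/2>\alpha/6$.
  \end{claimproof}

  Since $L/2>\frac1{24}\alpha\log_3(n/\alpha)>\frac1{40}\alpha\log(n/\alpha)$, the two claims prove the theorem.
\end{proof}

Claims~\ref{cl:yes} and~\ref{cl:no} also give a gap for the per-agent objective.

\begin{corollary}\label{cor:minimax}
  Let $\alpha\geq 6$ be as in Theorem~\ref{thm:gap}.
  On $\alpha$-degenerate instances, \minimax is \np-hard to approximate to factor~$\alpha/6$.
\end{corollary}

Next, we restrict the acceptability graph further.
To obtain a planar instance, we have to remove polynomially many crossings between links, and we cannot afford a blocking pair for each of them.
We therefore let two links cross only if they belong to different options of the same selector.
At most one of the two is then in use, and such a crossing can be simulated at no cost.

\begin{theorem}\label{thm:planar}
  Given a $2$-degenerate instance~$\ppp$ with $n$ agents and a number $\beta<\frac12\log_3n$, it is \wone-hard with respect to~$\beta$ to tell the following cases apart:
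  \begin{compactenum}[(i)]
    \item $\OPT(\ppp)\le\beta$.
    \item $\OPT(\ppp)\ge\frac12\log_3n$.
  \end{compactenum}
  This holds for planar instances, and it also holds for instances of treewidth at most $2\beta+2$.
\end{theorem}

\begin{proof}
  We give two reductions from \GT.
  In both, the skeleton has polynomial size, is $2$-degenerate without its links, and contains a selector with option set $S_{i,j}$ for each cell~$(i,j)$.
  Let $\sigma$ be the maximum of its number of agents and its number of links.
  We set $a\coloneqq1$ and $h\coloneqq2\beta+2\lceil\log_3\sigma\rceil+6$, so that $L=h$, and we guard all core agents.
  The final instance is $2$-degenerate.
  Both $\sigma$ and $1+4h$ are at most $3^{h/2}$, and hence
  \[
    3^h\le n\le\sigma(1+4h)3^h\le9^h .
  \]
  Thus, the construction takes \fpt\ time, and $\beta<\frac12\log_3n\le h$.

  Call a matching \emph{cheap} if it has fewer than $h$ blocking pairs.
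  By Lemma~\ref{lem:trap}(ii), a cheap matching strands no agent, so every selector selects an option.
  By Lemma~\ref{lem:link}(iii) and~(iv), it also satisfies:
  \begin{equation}\label{eq:prop}
    \text{if one end of a link is below it, then the other end is above it.}
  \end{equation}
  For each reduction, it suffices to show that a tiling yields $\OPT\le\beta$ and that a cheap matching yields a tiling.

  \paragraph{The planar skeleton.}
  Let $\beta\coloneqq k^2$.
  Draw the cells as the squares of a grid, each containing its selector.
  Two options of adjacent cells \emph{clash} if they differ in the coordinate in which these cells must agree.
  For every clashing pair $v,w$, we draw a curve from $x_v$ to~$x_w$ through a point of its own on the common side of the two squares.
  The part from $x_v$ to this point is a \emph{wire} of~$v$, directed away from~$x_v$.
  Likewise, the other part is a wire of~$w$, directed away from~$x_w$.

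  Within a square, the wires leave the selector grouped by option, and they must reach the boundary in a prescribed order.
  We let the wires of each option start in their prescribed relative order, and we sort all wires by repeatedly swapping two neighboring wires that are in the wrong order.
  Each swap is a crossing of two wires that belong to different options of the same cell.
  There are polynomially many swaps and no other crossings.

  The crossings cut the curves into pieces, and each piece becomes a link.
  The piece that passes through the side of a square is the \emph{last link} of both wires of its curve.
  At a crossing, name the two wires $1$ and~$2$, write $\jj\coloneqq3-j$, and let $\inn_j$ and $\out_j$ be the links of wire~$j$ directly before and after the crossing.
  We replace the crossing by a \emph{switch} of six agents, where $j\in\{1,2\}$:
  \[
    g_j\colon e_j\succ\inn_j\succ g_{\jj}\succ\out_{\jj}\succ f_{\jj},\qquad
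    e_j\colon f_j\succ g_j,\qquad
    f_j\colon g_{\jj}\succ e_j .
  \]
  So wire~$j$ enters at~$g_j$ and leaves at~$g_{\jj}$.
  Around the crossing, $\inn_1$ is next to $\out_2$, and $\inn_2$ is next to $\out_1$.
  We can therefore split the crossing point into the edge $\{g_1,g_2\}$ and draw the two paths $g_j,e_j,f_j,g_{\jj}$ alongside it.
  The four-cycles of a link can be drawn along its piece, and the traps only add blocks that are triangles.
  Hence, the final instance is planar.

  \begin{claim}\label{cl:planar}
    For the planar skeleton, a tiling yields $\OPT\le\beta$, and a cheap matching yields a tiling.
  \end{claim}
  \begin{claimproof}
    Given a tiling, let the selectors select its options, and call the wires of these options \emph{active}.
    At most one wire of each switch is active.
    If none is, match $\{g_1,g_2\}$, $\{e_1,f_1\}$, and $\{e_2,f_2\}$.
    No pair of the switch blocks, as $e_1$ and $e_2$ have their first choices and $g_j$ prefers $g_{\jj}$ to~$f_{\jj}$.
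    If wire~$j$ is active, match $\{g_j,e_j\}$, $\{f_j,g_{\jj}\}$, and $\{e_{\jj},f_{\jj}\}$.
    Again no pair of the switch blocks, as each contains one of $g_j,f_j,e_{\jj}$, who have their first choices.

    On an inactive wire, every link starts at an agent who is above it.
    On an active wire, every link but the last leads to an agent who is above it.
    The last link of an active wire also belongs to a wire of a clashing option, and that wire is inactive.
    By Lemmas~\ref{lem:link}(ii) and~\ref{lem:sel}, we obtain $\OPT\le k^2$.

    Conversely, consider a cheap matching and a wire of a selected option~$v$.
    We show that each link of this wire starts at an agent who is below it.
    This holds for the first link, which starts at~$x_v$.
    Suppose that it holds for a link~$\inn_j$.
    By~\eqref{eq:prop}, $g_j$ is above~$\inn_j$ and thus matched to~$e_j$.
    Since $f_j$ is not stranded, he is matched to~$g_{\jj}$, who is therefore below~$\out_j$.
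    Now, if two selected options clashed, then both ends of their common last link would be below it, contradicting~\eqref{eq:prop}.
  \end{claimproof}

  \paragraph{The skeleton of small treewidth.}
  Let $\beta\coloneqq k^2+2k$.
  For each row and each column, we create a \emph{register} with agents $w,\hat w$ and $z_t,\hat z_t$ for $t\in[\hat n]$.
  Their lists are as follows, where $\Lambda_t$ and $\hat\Lambda_t$ are arbitrarily ordered sets of links:
  \begin{alignat*}{2}
    w&\colon z_1\succ\Lambda_1\succ z_2\succ\Lambda_2\succ\dots\succ z_{\hat n}\succ\Lambda_{\hat n},&\qquad z_t&\colon\hat z_t\succ w,\\
    \hat w&\colon\hat z_{\hat n}\succ\hat\Lambda_{\hat n}\succ\dots\succ\hat z_2\succ\hat\Lambda_2\succ\hat z_1\succ\hat\Lambda_1,&\qquad \hat z_t&\colon z_t\succ\hat w .
  \end{alignat*}
  For each option $v=(t,t')$ of a cell $(i,j)$, we link $x_v$ to the agents $w$ and $\hat w$ of row~$i$, placing the links in $\Lambda_t$ and $\hat\Lambda_t$, respectively.
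  We do the same for column~$j$ with $t'$ in place of~$t$.
  A register \emph{stores}~$t$ if the matching contains $\{w,z_t\}$, $\{\hat w,\hat z_t\}$, and $\{z_{t'},\hat z_{t'}\}$ for all $t'\neq t$.
  In this case, $\{z_t,\hat z_t\}$ is the only blocking pair inside the register.

  After deleting the $k^2+4k$ agents named $s$, $w$, or~$\hat w$ from the final instance, every nontrivial block is an edge or a cycle.
  Hence, the treewidth is at most $k^2+4k+2\le2\beta+2$.

  \begin{claim}\label{cl:tw}
    For this skeleton, a tiling yields $\OPT\le\beta$, and a cheap matching yields a tiling.
  \end{claim}
  \begin{claimproof}
    Given a tiling, let the selectors select its options, and let each register store the common coordinate of its row or column.
    A link of a selected option has its register end above it, and every other link has its selector end above it.
    By Lemmas~\ref{lem:link}(ii) and~\ref{lem:sel}, we obtain $\OPT\le k^2+2k$.

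    In a cheap matching, no selector agent is matched into a link, and by Lemma~\ref{lem:link}(iv) no register agent is either.
    So every register is perfectly matched within itself and stores some value~$t^*$.
    Consider a selected option whose links to this register lie in $\Lambda_t$ and $\hat\Lambda_t$.
    Applying~\eqref{eq:prop} to the first link gives $t^*\le t$, and applying it to the second gives $t^*\ge t$.
    Hence, the selected options form a tiling.
  \end{claimproof}

  Claims~\ref{cl:planar} and~\ref{cl:tw} complete the two reductions.
\end{proof}

\begin{corollary}\label{cor:planar}
  Let $f,F,\iota$ be computable, positive, and nondecreasing functions, with $\iota$ unbounded.
  Unless $\fpt=\wone$, \minBPSRI cannot be approximated to factor $F(\kappa)\cdot(\log n)/\iota(n)$ in time $f(\kappa)\cdot n^{O(1)}$,
  \begin{compactenum}[(i)]
    \item on planar instances, where $\kappa=\OPT$, or
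    \item on $2$-degenerate instances, where $\kappa$ is the sum of $\OPT$ and the treewidth.
  \end{compactenum}
\end{corollary}

\begin{proof}
  We use such an algorithm to tell the cases of Theorem~\ref{thm:planar} apart.
  If $\iota(n)\le4\beta F(3\beta+2)$, then $n$ is bounded by a computable function of~$\beta$, and we try all matchings.
  Otherwise, we run the algorithm for $f(3\beta+2)\cdot n^{O(1)}$ steps.
  If $\OPT\le\beta$, then $\kappa\le3\beta+2$, so it returns a matching with fewer than $\frac14\log n<\frac12\log_3n$ blocking pairs.
  In the other case, no such matching exists.
\end{proof}

\begin{corollary}\label{cor:pw}
  Deciding whether $\OPT\le\beta$ is \wone-hard with respect to the sum of $\beta$ and the pathwidth.
\end{corollary}

\begin{proof}
  Use the second reduction above with $h\coloneqq\beta+1$; the proof of Claim~\ref{cl:tw} works for every $h\geq1$.
  After deleting the same $k^2+4k$ agents, each component consists of a path together with, at each of its vertices, a pendant subgraph of at most $(1+16h)3^h$ agents.
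  So the pathwidth is bounded by a function of~$k$.
\end{proof}

\section{Approximability of \minBPSRI in Sparse Instances}
In this section, we match Theorem~\ref{thm:gap} with an algorithm.
A stable partition gives a matching in which at most $2\OPT$ unmatched agents cover all blocking pairs.
If one of them is in many blocking pairs, then he has many willing partners.
He can take one of the $O(\alpha)$ best at a cost of $O(\alpha)$ blocking pairs, and the problem passes to the agent whom he displaces.
Sparsity lets us reserve two private choices for every agent with many willing partners.
The possible chains of displacements then form disjoint binary trees, and a binary tree has a leaf at logarithmic depth.

\begin{theorem}\label{thm:alg}
  There is a polynomial-time algorithm for \minBPSRI that, on every instance with $n$ agents, degeneracy $\alpha\ge1$, and pathwidth~$p$, has approximation factor
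  \[
    14\alpha\cdot\min\{\log(4n/\alpha),\;2p+2\}.
  \]
  The algorithm does not need a path decomposition.
\end{theorem}

\begin{proof}
  A \emph{stable partition} is a permutation~$\pi$ of the agents such that
  \begin{compactenum}[(P1)]
    \item for every agent~$v$, the agent $\pi(v)$ is $v$ himself or a neighbor of~$v$, and $\pi(v)\succeq_v\pi^{-1}(v)$; and
    \item no pair $\{u,v\}\in E$ satisfies both $v\succ_u\pi^{-1}(u)$ and $u\succ_v\pi^{-1}(v)$.
  \end{compactenum}
  Tan~\cite{Tan} shows that a stable partition always exists and can be found in polynomial time.
  We compute one, call its cycles of odd length at least three the \emph{odd parties}, and let $q$ be their number.
  The following lower bound is known~\cite{ABM,BMM}; we prove it for completeness.

  \begin{claim}\label{cl:q}
    We have $q\le2\OPT$.
  \end{claim}
  \begin{claimproof}
    Let $M^*$ be an optimal matching, and define
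    \[
      B\coloneqq\{v\mid M^*(v)\succ_v\pi^{-1}(v)\},\qquad W\coloneqq\{v\mid\pi(v)\succ_vM^*(v)\}.
    \]
    Let $u\in B$ and $v\coloneqq M^*(u)$.
    By (P2), $v\notin B$.
    If also $v\notin W$, then $u\succeq_v\pi(v)\succeq_v\pi^{-1}(v)\succeq_vu$, so $v=\pi^{-1}(u)$, contradicting $u\in B$.
    Hence, $M^*$ maps $B$ injectively into $W\setminus B$, which gives $|W\cap B|\le|W|-|B|$.

    Let $W'\coloneqq\{v\in W\mid\pi(v)\notin B\}$ and $B'\coloneqq\{v\in B\mid\pi^{-1}(v)\notin W\}$.
    Since $\pi$ maps $W\setminus W'$ bijectively onto $B\setminus B'$, we have $|W|-|B|=|W'|-|B'|$.
    Thus, $|W\cap B|+|B'|\le|W'|$.

    Every agent~$v$ of an odd party has $\pi(v)\succ_v\pi^{-1}(v)$ and so lies in $B\cup W$.
    As $B$ and $W$ cannot alternate around an odd cycle, every odd party meets $W\cap B$, $B'$, or~$W'$.
    Therefore, $q\le|W'|+|W''|$, where $W''$ is the set of agents of~$W'$ in odd parties.

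    For every $v\in W'$, the pair $\{v,\pi(v)\}$ blocks~$M^*$.
    If this pair is a cycle of~$\pi$, then it accounts for at most two agents of~$W'$ and none of~$W''$.
    Otherwise, it accounts for at most one agent of each set.
    So $|W'|+|W''|\le2\OPT$.
  \end{claimproof}

  \paragraph{The initial matching.}
  Let $Q$ contain one agent of each odd party.
  Let $M$ match consecutive agents along the even cycles of~$\pi$ and along what remains of the odd parties, leaving exactly $Q$ and the fixed points of~$\pi$ unmatched.
  Every $v\notin Q$ has $M(v)\succeq_v\pi^{-1}(v)$ by (P1).
  By (P2), every blocking pair of~$M$ thus meets~$Q$.
  If $q=0$, we return~$M$, so assume $q\ge1$.

  \paragraph{Reserving rooms.}
  A \emph{room} is a pair of~$M$ or a singleton consisting of an unmatched agent outside~$Q$.
  The rooms partition $V\setminus Q$.
  Fix an order in which every agent has at most $\alpha$ seniors, and define for each agent~$x$
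  \[
    C(x)\coloneqq\{z\in V\setminus Q\mid z\text{ is a junior of }x\text{ and }x\succ_zM(z)\}.
  \]
  We call $x$ \emph{heavy} if $|C(x)|\ge6\alpha$.
  In that case, let $A(x)$ consist of the $6\alpha$ agents of $C(x)$ whom $x$ likes best.
  Set $t\coloneqq2+\lfloor\alpha/q\rfloor$, and note that $qt>\alpha$.

  \begin{claim}\label{cl:hall}
    In polynomial time, we can assign $t$ rooms to each heavy agent in~$Q$ and two rooms to each other heavy agent so that no room is assigned twice and every room assigned to~$x$ meets~$A(x)$.
  \end{claim}
  \begin{claimproof}
    We verify Hall's condition.
    A nonempty set~$S$ of heavy agents demands at most $2|S|+q\lfloor\alpha/q\rfloor\le2|S|+\alpha$ rooms.
    Let $\nu$ be the number of rooms that meet $\bigcup_{x\in S}A(x)$.
    A single set $A(x)$ already shows that $\nu\ge3\alpha$.
    Moreover, there are $6\alpha|S|$ pairs $(x,z)$ with $x\in S$ and $z\in A(x)$.
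    A room contains the agent~$z$ of at most $2\alpha$ of them, since $x$ is a senior of~$z$.
    So $\nu\ge3|S|$.
    Together, $\nu\ge\frac23\cdot3|S|+\frac13\cdot3\alpha=2|S|+\alpha$.
    The assignment therefore exists, and a bipartite matching algorithm finds it.
  \end{claimproof}

  \paragraph{The final matching.}
  In each room assigned to an agent~$x$, fix a member of $A(x)$ and call him the \emph{host}.
  The other member of the room, if there is one, is its \emph{mover}.
  Every agent of~$Q$ is his own mover.
  Form a directed graph whose nodes are the agents of~$Q$ and the assigned rooms, with an arc from each node to every room assigned to its mover.

  Different nodes have different movers, and no room is assigned twice.
  So all in-degrees are at most one, and the nodes in~$Q$ have in-degree zero.
  Hence, the nodes reachable from~$Q$ form $q$ disjoint trees rooted in~$Q$.
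  A node is a leaf exactly if it has no heavy mover.
  Otherwise, it has $t$ children if it is a root and two children if it is not.

  In each tree, choose a shortest path from the root to a leaf.
  Dissolve the rooms on these paths, and match the host of each of them to the mover of the preceding node.
  The mover of the last node, if there is one, is left unmatched.
  Since the paths are disjoint, the result is a matching~$N$, which we return.
  Let $D$ be the set of movers on the chosen paths; note that $Q\subseteq D$.

  \begin{claim}\label{cl:bp}
    The matching $N$ has at most $7\alpha|D|$ blocking pairs.
  \end{claim}
  \begin{claimproof}
    Every host on a chosen path improves, so $N(v)\succeq_vM(v)$ for all $v\notin D$.
    A blocking pair of~$N$ that avoids~$D$ would thus block~$M$ and avoid~$Q$, which is impossible.

    Consider a blocking pair $\{x,z\}$ of~$N$ in which $z$ is the junior.
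    At most $\alpha|D|$ such pairs have $z\in D$.
    In all others, $x\in D$ and $z\notin D$.
    Then $z\notin Q$ and $x\succ_zN(z)\succeq_zM(z)$, so $z\in C(x)$.
    If $x$ is not heavy, this leaves fewer than $6\alpha$ possibilities for~$z$.
    If $x$ is heavy, then his node is not a leaf, so $N(x)\in A(x)$.
    As $z\succ_xN(x)$, we get $z\in A(x)$, which leaves at most $6\alpha$ possibilities.
  \end{claimproof}

  \begin{claim}\label{cl:short}
    We have $|D|\le q\cdot\min\{\log(4n/\alpha),\,2p+2\}$.
  \end{claim}
  \begin{claimproof}
    For $r\in Q$, let $n_r$ be the number of rooms in the tree of~$r$, and let $\ell_r$ be the number of nodes on its chosen path.
    If $\ell_r\ge2$, then each of the $t$ children of~$r$ is the root of a complete binary tree of height $\ell_r-2$, because the path is a shortest one.
    Hence, $n_r\ge t(2^{\ell_r-1}-1)$, and this also holds for $\ell_r=1$.
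    Using $\sum_rn_r\le n$, the concavity of the logarithm, $qt>\alpha$, and $\alpha\le n$, we obtain
    \[
      |D|\le\sum_{r\in Q}\ell_r\le\sum_{r\in Q}\Bigl(1+\log\Bigl(1+\frac{n_r}{t}\Bigr)\Bigr)
      \le q\Bigl(1+\log\Bigl(1+\frac{n}{qt}\Bigr)\Bigr)\le q\log\frac{4n}{\alpha}.
    \]
    For the second bound, contracting the rooms shows that each tree is a minor of~$G$.
    Pathwidth does not increase under taking minors, and the complete binary tree of height~$j$ has pathwidth $\lceil j/2\rceil$~\cite{Scheffler}.
    So $\ell_r-2\le2p$ for all $r\in Q$.
  \end{claimproof}

  All steps take polynomial time, and Claims~\ref{cl:q}, \ref{cl:bp}, and~\ref{cl:short} give the stated factor.
\end{proof}

In the matching constructed above, a single agent may still be in many blocking pairs.
To spread them evenly, we drop the stable partition.
Instead, we promise each agent a partner of a certain quality, and we decide on the promises from the most junior agent to the most senior one.

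\begin{theorem}\label{thm:minimax}
  Every $\alpha$-degenerate instance with $\alpha\ge1$ has a matching in which each agent is in at most $2\alpha-1$ blocking pairs, and such a matching can be found in polynomial time.
  Consequently, on these instances \minimax is polynomial-time approximable to factor $2\alpha-1$.
\end{theorem}

\begin{proof}
  Fix an order in which every agent has at most $\alpha$ seniors.
  Going from the last agent to the first, we define for each agent~$x$ a set $A(x)$ and a \emph{threshold}~$\theta(x)$.
  Let $C(x)$ be the set of juniors~$z$ of~$x$ with $x\succ_z\theta(z)$.
  If $|C(x)|\ge\alpha$, we call $x$ \emph{demanding}, let $A(x)$ consist of the $\alpha$ agents of $C(x)$ whom $x$ likes best, and let $\theta(x)$ be the worst of them.
  Otherwise, let $A(x)\coloneqq C(x)$ and $\theta(x)\coloneqq x$.

  \begin{claim}\label{cl:threshold}
    In polynomial time, we can find a matching~$N$ with $N(x)\succeq_x\theta(x)$ for every agent~$x$.
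  \end{claim}
  \begin{claimproof}
    Each demanding agent~$x$ has $|A(x)|=\alpha$, and every agent lies in at most $\alpha$ of these sets.
    By Hall's theorem, there is an injective map~$\varphi$ on the demanding agents with $\varphi(x)\in A(x)$.
    Since $\varphi(x)$ is a junior of~$x$, the arcs $(x,\varphi(x))$ form disjoint directed paths, each ending in an agent who is not demanding.
    On each path, let $N$ match the first agent with the second, the third with the fourth, and so on.

    An unmatched agent~$x$ is not demanding, so $N(x)=x=\theta(x)$.
    If $N(x)=\varphi(x)$, then $N(x)\in A(x)$, so $N(x)\succeq_x\theta(x)$.
    If $N(x)=y$ with $\varphi(y)=x$, then $x\in C(y)$, so $y\succ_x\theta(x)$.
  \end{claimproof}

  Let $\{x,z\}$ block~$N$, where $z$ is the junior.
  From $x\succ_zN(z)\succeq_z\theta(z)$ we get $z\in C(x)$.
  From $z\succ_xN(x)\succeq_x\theta(x)$ we then get $z\in A(x)\setminus\{\theta(x)\}$, and this set has at most $\alpha-1$ elements.
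  So every agent blocks with at most $\alpha-1$ juniors and at most $\alpha$ seniors.

  For the approximation, we return a stable matching if there is one~\cite{Irving}.
  Otherwise, the optimum is at least one, and we return~$N$.
\end{proof}

The bound on blocking pairs per agent must grow linearly in~$\alpha$, as Lemma~\ref{lem:trap}(ii) shows for a trap attached to an isolated agent.

\section{Conclusion}
Assuming $\pp\ne\np$, we have determined up to absolute constants how well \minBPSRI and \minimax can be approximated on instances of degeneracy between $2$ and $n^{1-\gamma}$.
For \minBPSRI, running time that is \fpt\ in the number of blocking pairs gains at most a constant factor in this range, unless $\fpt=\wone$.

Two questions remain open.
On planar instances, our lower bound excludes saving a computable unbounded factor over $\log n$.
It leaves room for factor $\varepsilon\log n$ in polynomial time for each fixed $\varepsilon>0$, and even for an approximation scheme in quasi-polynomial time.
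For pathwidth~$p$, we do not know whether the factor $O(p^2)$ can be reduced to~$O(p)$.

\end{document}
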